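# Model Averaging for Varying-Coefficient Single-Index Models with Arbitrary Index Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Zou, Zhao and Yang proved that Mallows averaging of varying-coefficient single-index models is asymptotically optimal when the index estimators converge and the minimal risk is large. This paper studies the same estimator when the indices and bandwidths are arbitrary functions of the data. Oracle inequalities with leading constant one are proved for every design and mean vector. They require a compactly supported, unimodal, piecewise polynomial kernel, and independent errors with a known common variance and more than two moments. Suppose further that the errors are sub-Gaussian, that each of $s_n$ prespecified candidates has an intercept, boundedly many coefficient functions, at most $\bar q$ index covariates and bandwidth at most $h$, and that every slab of width $2h$ holds $O(nh)$ design points. If $s_n^2\bar qh\log n\to0$, the ratio of the attained loss to the lowest possible loss is $1+O_p(s_n^2\bar qh\log n)$, whether or not a candidate is correct. For $n^{-1/4}\le h\le n^{-a}$ with $a>0$, $2\le\bar q=o\{1/(h\log n)\}$ and diverging $s_n$, examples along a subsequence of sample sizes show that this condition and this rate are sharp in the worst case.

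**Keywords** Asymptotic optimality, estimated index, Mallows-type criterion, model averaging, oracle inequality, varying-coefficient single-index model.

## 1 Introduction

The varying-coefficient single-index model (VCSIM) of Xia and Li [1] lets regression coefficients depend on many covariates through one linear index, so that only univariate smoothing is needed. In practice it is seldom clear which covariates belong in the index and which should carry coefficients. Model averaging (MA) responds by combining the fits of several specifications.

Following Hansen [2] and Wan, et al. [3], Liu, et al. [4] chose the weights of $s_n$ candidate VCSIMs by a Mallows-type criterion. Their Theorem 3.1 states that the resulting loss is asymptotically equivalent to that of the best weights. Its proof replaces each estimated index by a limiting value. It therefore needs these limits to exist, and it needs the minimal risk to dominate $n\rho_n$, where $\rho_n$ is the change that the replacement causes in the smoother matrices. If $\rho_n$ is no smaller than the parametric rate $n^{-1/2}$, the minimal risk must dominate $n^{1/2}$. This leaves out the cases in which some candidate fits well.

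Much more is known for nonrandom smoother matrices. Zhang [5] weakened the conditions for least squares candidates, and Bellec [6] obtained oracle inequalities for affine estimators. Peng [7] recently proved that, for sub-Gaussian errors and nonrandom matrices of bounded norm, the Mallows weights have excess loss $O_p(s_n)$, which is minimax for $s_n\le n^{1/2}$. These results do not cover a matrix that depends on the responses.

For estimated indices, the closest later work is Zou, et al. [8] on cross-validated averaging of single-index models. It also relies on limiting indices, and Condition 6 of its arXiv version requires the minimal loss to dominate $(ns_n)^{1/2}$ times the dimension. When correct models are present, it shows that they receive all the weight, but it does not compare the loss with that of the best average. Yu, et al. [9] likewise analyze Lasso candidates through quasi-true values. Gaïffas and Lecué [10] aggregate over a grid of indices after splitting the sample.

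We keep the estimator of [4] and contribute in three respects. Throughout, the kernel is compactly supported, unimodal and piecewise polynomial, and the errors are independent with a known common variance and more than two moments.

First, we prove finite-sample oracle inequalities with no assumption on the index estimators, the bandwidths, the design or the mean. For sub-Gaussian errors and prespecified candidates with boundedly many coefficient functions, the excess loss is $O_p(s_n\bar q\log n)$, where $\bar q$ is the largest index dimension. A second bound depends on $s_n$ only logarithmically. The inequalities also allow screening, growing dimensions and parametric candidates, the three extensions proposed in [4].

Second, we give a condition for asymptotic optimality that does not involve the unknown mean. In the setting just described, with intercepts, bandwidth $h$ and a design whose indices do not concentrate, it reads $s_n^2\bar qh\log n\to0$.

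Third, we show that this condition cannot be weakened in the worst case, for polynomially small bandwidths $h\ge n^{-1/4}$ and $2\le\bar q=o\{1/(h\log n)\}$. In particular, the bound of [7] fails for estimated indices, and $\bar q\log n$ is the exact order of the worst-case price.

Section 2 describes the estimator. Section 3 gives the oracle inequalities and the asymptotic optimality, Section 4 shows their sharpness, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model Setup and Averaging Scheme

We observe
$$y_i=\mu_i+\varepsilon_i,\qquad i=1,2,\cdots,n,\quad n\ge3,$$
with nonrandom covariates $x_i\in\mathbb R^p$ and $z_i\in\mathbb R^q$. The VCSIM is the case $\mu_i=x_i^{\mathrm T}g(z_i^{\mathrm T}\beta)$, but here $\mu=(\mu_1,\cdots,\mu_n)^{\mathrm T}$ is any vector in $\mathbb R^n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $G^+$ for the Moore–Penrose inverse of $G$.

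### 2.1 Fitting Each Candidate Model

A specification $m=(I,J)$ consists of nonempty sets of coordinates of $x$ and of $z$. Denote the corresponding subvectors by $x_{I,i}$ and $z_{J,i}$. For a kernel $K$ and $\gamma\in\mathbb R^{|J|}$, put
$$K_{ij}=K\{\gamma^{\mathrm T}(z_{J,j}-z_{J,i})\},\qquad G_i=\sum_{j=1}^nK_{ij}x_{I,j}x_{I,j}^{\mathrm T}.$$
The local constant least squares fit is $P_m(\gamma)y$, where
$$\{P_m(\gamma)\}_{ij}=K_{ij}\,x_{I,i}^{\mathrm T}G_i^+x_{I,j}.\tag{2.1}$$
With $\gamma=\beta/h$, this is the smoother of [4] with index $\beta$ and bandwidth $h$. With $\gamma=0$, it is ordinary least squares on $x_I$.

For each $s=1,2,\cdots,s_n$, let $\mathcal M_s$ be a nonrandom list of at most $M_n$ specifications, all with $|I|\le\bar p$ and $|J|\le\bar q$. A *fitting rule* is any measurable way of choosing $\widehat m_s\in\mathcal M_s$ and $\widehat\gamma_s$ from the data, for every $s$. The $s$th candidate is
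$$\widehat\mu_s=\widehat P_sy,\qquad \widehat P_s=P_{\widehat m_s}(\widehat\gamma_s).$$
Prespecified candidates, as in [4], have $M_n=1$. Larger lists allow screening on the same data. All dimensions may depend on $n$, and we set
$$D_n=\bar q\log n+\log M_n .$$

### 2.2 Weight Choice Criterion

Let $\mathcal W=\{w\in[0,1]^{s_n}:\sum_sw_s=1\}$, $\mathcal P(w)=\sum_sw_s\widehat P_s$ and $\widehat\mu(w)=\mathcal P(w)y$. As in [4], the weight vector $\widehat w$ minimizes
$$C_n(w)=\|y-\widehat\mu(w)\|^2+2\sigma^2\operatorname{tr}\mathcal P(w)\tag{2.2}$$
over $\mathcal W$, where $\sigma^2$ is the error variance. The loss and its minimum are
$$L_n(w)=\|\widehat\mu(w)-\mu\|^2,\qquad \xi_n=\min_{w\in\mathcal W}L_n(w)=L_n(w^*).$$
We also use
$$\kappa_n=\max\Big\{1,\max_s\|\widehat P_s\|\Big\},\qquad \nu_n=\min_{w\in\mathcal W}\|\mathcal P(w)\|_F^2,\qquad \ell_n(w)=\sum_sw_s\|\widehat\mu_s-\mu\|.$$
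Both $\kappa_n$ and $\nu_n$ can be computed from the data.

## 3 Asymptotic Optimality

The oracle inequalities need two conditions. Limits are taken as $n\to\infty$, with the kernel and the constants in the conditions held fixed.

**Condition 1** The kernel $K$ is even and nonnegative, vanishes outside $[-1,1]$, and has $K(1/2)>0$. On $[0,1]$ it is nonincreasing and piecewise polynomial with finitely many pieces.

The uniform, triangular, Epanechnikov, biweight and tricube kernels satisfy this condition. The Gaussian kernel does not.

**Condition 2** The errors are independent with mean zero and variance $\sigma^2>0$. There are $r\in(2,\infty]$ and $B<\infty$ such that, for all $i$, $\mathbb E|\varepsilon_i/\sigma|^r\le B^r$ if $r<\infty$, and $\mathbb E\exp\{\varepsilon_i^2/(B\sigma)^2\}\le2$ if $r=\infty$.

By comparison, [4] assumes at least eight moments. Define
$$\psi(u)=u\max\{1,n/u\}^{2/r},\qquad V_n=\sigma^2\psi(s_nD_n),\qquad V_n'=\sigma^2\psi(D_n+\log s_n).$$
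For sub-Gaussian errors ($r=\infty$), we have $\psi(u)=u$.

**Theorem 3.1** *Under Conditions 1 and 2, $\kappa_n^2\le5\bar pK(0)/K(1/2)$. For each $\alpha\in(0,1)$ there is a constant $C$, depending only on $\alpha$, $B$ and $K$, with the following property. For every design, mean vector and fitting rule, with probability at least $1-\alpha$,*
$$L_n(\widehat w)\le\xi_n+C\kappa_nV_n,\tag{3.1}$$
$$L_n(\widehat w)\le\xi_n+C\sqrt{V_n'}\,\{\ell_n(\widehat w)+\ell_n(w^*)\}+C\kappa_nV_n',\tag{3.2}$$
$$\sigma^2\nu_n\le C(\xi_n+\kappa_n^2V_n).\tag{3.3}$$

The first assertion shows that the singular value condition of [4] holds automatically for bounded $\bar p$. Inequality (3.1) suits few candidates and (3.2) suits many. Inequality (3.3) bounds the best loss from below, whatever the mean. If an estimator $\widehat\sigma^2$ is used in (2.2), the same proof adds $2|\widehat\sigma^2-\sigma^2|\max_s\operatorname{tr}\widehat P_s$ to the right sides of (3.1) and (3.2).

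Let $H_n=\sup_{w\in\mathcal W}\ell_n(w)^2/L_n(w)$, and read a ratio with zero denominator as infinite.

**Theorem 3.2** *Suppose that Conditions 1 and 2 hold and that one of the ratios*
$$\text{(i)}\ \ \frac{\kappa_nV_n}{\xi_n},\qquad\text{(ii)}\ \ \frac{(H_n+\kappa_n)V_n'}{\xi_n},\qquad\text{(iii)}\ \ \frac{\kappa_n^2V_n}{\sigma^2\nu_n}$$
*tends to zero in probability. Then*
$$\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}\xrightarrow{\ \mathrm P\ }1.\tag{3.4}$$

This is the conclusion of [4, Theorem 3.1], without limiting indices, a bound on $\|\mu\|$, or a condition on $\rho_n$. To see what the three ratios require, let $\bar p$ and $\sigma$ be fixed.

For bounded $s_n$, $\bar q$ and $M_n$, ratio (i) asks that $\xi_n$ dominate $\log n$ under sub-Gaussian errors. Under the eight moments of [4], it asks that $\xi_n$ dominate $n^{1/4}(\log n)^{3/4}$. Both thresholds are below $n^{1/2}$.

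For ratio (ii), note that $H_n\le\max_s\|\widehat\mu_s-\mu\|^2/\xi_n$. If $\|\mu\|^2=O(n)$ and $\xi_n$ has exact order $n$, it therefore suffices that $D_n+\log s_n=o(n)$, for any $r>2$. This allows $\bar q=o(n/\log n)$ and $e^{o(n)}$ candidates.

Ratio (iii) involves neither $\mu$ nor the minimal loss. It takes a simple form under one more condition.

**Condition 3** Every specification includes the intercept $x_{i1}\equiv1$. There are a nonrandom $h_n>0$ and a constant $B_1$ such that $\|\widehat\gamma_s\|\ge1/h_n$ for all $s$, and
$$\#\{i:|\beta^{\mathrm T}z_{J,i}-t|\le h_n\}\le B_1nh_n\tag{3.5}$$
for every listed $J$, every unit vector $\beta$ and every $t\in\mathbb R$.

The requirement on $\widehat\gamma_s$ says that a unit index is used with a bandwidth of at most $h_n$. Suppose that the $z_i$ are independent and identically distributed, that their unit projections have uniformly bounded densities, and that $D_n+\log s_n=O(nh_n)$. Then (3.5) holds with probability tending to one, by (T3) in the Appendix and a union bound over the specifications. No lower bound on a density is needed.

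**Corollary 3.3** *Under Conditions 1–3, suppose that $\delta_n=\bar p\,s_nh_n\psi(s_nD_n)\to0$. Then*
$$\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}=1+O_p(\delta_n),$$
*uniformly over all $\mu\in\mathbb R^n$ and all designs and fitting rules satisfying Condition 3. In particular, for sub-Gaussian errors, bounded $\bar p$ and $M_n=1$, (3.4) holds whenever*
$$s_n^2\,\bar q\,h_n\log n\to0.\tag{3.6}$$

The corollary covers correct, nearly correct and misspecified candidates alike, and the indices need not be identified. For fixed $\bar p$ and $\bar q$, $M_n=1$ and $h_n\asymp n^{-1/5}$, it allows $s_n=o(n^{1/10}/\sqrt{\log n})$ under sub-Gaussian errors. For bounded $s_n$, any $r>10$ suffices.

Theorem 3.2 does not formally contain the theorem of [4]. We restrict the kernel, and under heavy tails the conditions of [4] can be weaker than ours when the indices are known in advance.

## 4 Sharpness of the Conditions

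The first result shows that the factor $\bar q\log n$ in (3.1) and (3.6) is needed.

**Theorem 4.1** *Let $K$ satisfy Condition 1, and let $n$ tend to infinity through squares of primes. Suppose that*
$$n^{-1/4}\le h_n\le n^{-a}\ \text{ for some fixed }a>0,\qquad \bar q\ge2,\qquad \bar qh_n\log n\to0,\qquad s_n\to\infty.$$
*Put $D_n=\bar q\log n$ and $S_n=\min\{s_n,(D_nh_n)^{-1/2}\}$. For large $n$ there are a design and a fitting rule with $\bar p=M_n=1$, satisfying Condition 3 with $B_1=5$, that have the following property. For $\mu=0$ and standard normal errors, with probability tending to one,*
$$L_n(\widehat w)-\xi_n\ge cS_nD_n,\qquad \frac{L_n(\widehat w)}{\xi_n}\ge1+c\min\{1,\ s_n^2\bar qh_n\log n\},\tag{4.1}$$
*where $c>0$ depends only on $K$ and $a$.*

If (3.6) fails while $\bar qh_n\log n\to0$, then $s_n\to\infty$ along a subsequence on which the left side of (3.6) stays away from zero. Hence, for these sample sizes, bandwidths and dimensions, (3.6) is necessary and sufficient for (3.4) to hold over all designs, means and rules covered by the last statement of Corollary 3.3. The rate in the corollary is attained as well.

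This is a worst-case statement. The example gives different candidates different blocks of index covariates, and its index estimators are built for the purpose. We do not claim that the average derivative estimator of [4] behaves in this way.

The second result concerns the factor $n^{2/r}$ in $\psi$.

**Proposition 4.2** *Let $2<r<\infty$, let $K$ be the indicator of $[-1,1]$, and let $n$ be even. There are errors satisfying Condition 2, a bounded design, a mean vector and a fitting rule, with $s_n=\bar q=2$ and $\bar p=M_n=1$, such that $\xi_n=O_p(1)$ and*
$$\Pr\big\{L_n(\widehat w)\ge n^{2/r}/(5\log^2n)\big\}\to1.$$

Thus the dependence of (3.1) on $r$ is right up to logarithms. An estimated index can single out the largest error, which a fixed index cannot do. The mean in this example grows with $n$, as Theorem 3.1 permits.

## 5 Conclusion

Under Conditions 1 and 2, the Mallows weights for VCSIMs satisfy oracle inequalities however the indices and bandwidths are chosen. With sub-Gaussian errors, boundedly many coefficient functions, prespecified candidates and Condition 3, they are asymptotically optimal for every mean under (3.6). This condition is sharp in the range of Theorem 4.1. Three questions remain open here: whether particular index estimators allow more candidates, whether fewer moments suffice for bounded means and regular designs, and whether the results extend to kernels of unbounded support.

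## Appendix

By rescaling, we take $\sigma=1$. The positive constants $c$ and $C$ may change from line to line. We use the following known results.

**(T1)** Any $L$ real polynomials of degree at most $\Delta\ge1$ in $d$ variables take at most $(8e\Delta L)^d$ sign vectors in $\{-1,0,1\}^L$. This is Warren's bound [11], with zero signs allowed as in [12].

**(T2)** Let $\eta$ have independent centered coordinates with variances at most one. Suppose either that all $|\eta_i|\le2\tau$, or that all $\mathbb E\exp(\eta_i^2/B^2)\le2$ and $\tau=B$. For a fixed vector $f$, a fixed square matrix $M$ and $t\ge1$, each of
$$|f^{\mathrm T}\eta|\le C\tau\sqrt t\,\|f\|,\qquad |\eta^{\mathrm T}M\eta-\mathbb E\eta^{\mathrm T}M\eta|\le C\big(\tau\sqrt t\,\|M\|_F+\tau^2t\|M\|\big)$$
holds with probability at least $1-2e^{-t}$, where $C$ depends at most on $B$. The first is Hoeffding's inequality. The second is the Hanson–Wright inequality [13] in the sub-Gaussian case. In the bounded case it is [14, Theorem 1.1] applied to each of $\pm(M+M^{\mathrm T})/2$, together with $\mathbb E\|M\eta\|\le\|M\|_F$.

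**(T3)** Let $\zeta_1,\cdots,\zeta_N$ be independent and identically distributed in $\mathbb R^d$. With probability at least $1-\delta$, every intersection $E$ of at most four half-spaces satisfies
$$\#\{j:\zeta_j\in E\}\le2N\Pr(\zeta_1\in E)+C\{d\log(2N)+\log(1/\delta)\}.$$
This follows from the relative deviation inequality of Vapnik and Chervonenkis [15, Theorem 5.1], because these sets cut at most $(2N+1)^{4(d+1)}$ subsets out of $2N$ points.

**(T4)** If $X_1,\cdots,X_L$ are centered and jointly normal, and $\mathbb E(X_i-X_j)^2\ge b^2$ for $i\ne j$, then $\mathbb E\max_iX_i\ge cb\sqrt{\log L}$ and $\operatorname{var}(\max_iX_i)\le\max_i\operatorname{var}X_i$. These are the Sudakov and Gaussian Poincaré inequalities [16].

**(T5)** If $\zeta$ is uniform on $[-1,1]^d$ and $\|\beta\|=1$, then $\beta^{\mathrm T}\zeta$ has a density bounded by $1/\sqrt2$ [17].

### Three Lemmas

The first lemma adapts the classical covering argument for kernel weights [18]. A *cell* is an interval $[l/2,(l+1)/2)$ with $l$ an integer.

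**Lemma A.1** *Under Condition 1, every $P=P_m(\gamma)$ satisfies*
$$\|P\|^2\le\frac{5K(0)}{K(1/2)}|I|,\qquad \|P\|_F^2\le\operatorname{tr}P\le\frac{K(0)}{K(1/2)}|I|N_0,$$
*where $N_0$ is the number of cells that contain one of the values $t_i=\gamma^{\mathrm T}z_{J,i}$. If $I$ includes the intercept, every row of $P$ sums to one.*

*Proof* Write $x_i$ for $x_{I,i}$. Since $K(0)>0$, the vector $x_i$ lies in the range of $G_i$. Put
$$\pi_i=x_i^{\mathrm T}G_i^+x_i=\sum_jK_{ij}(x_i^{\mathrm T}G_i^+x_j)^2=\sup_u\,(2u^{\mathrm T}x_i-u^{\mathrm T}G_iu).$$
Fix a cell, and let $G$ be the sum of $x_jx_j^{\mathrm T}$ over the points with $t_j$ in that cell. For $t_i$ in the cell we have $G_i\succeq K(1/2)G$, so $\pi_i\le x_i^{\mathrm T}G^+x_i/K(1/2)$. The sum of the $\pi_i$ over the cell is therefore at most $|I|/K(1/2)$.

By the Cauchy–Schwarz inequality, $(Pf)_i^2\le\pi_i\sum_jK_{ij}f_j^2$ for any vector $f$. For fixed $j$, the points with $K_{ij}>0$ lie in at most five cells. Summing over $i$ gives the bound on $\|P\|$. Next, $\sum_jP_{ij}^2\le K(0)\pi_i=P_{ii}$, which gives the other two inequalities.

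With an intercept, $\sum_jK_{ij}x_j=G_ie_1$, where $e_1$ is the first coordinate vector. Hence $\sum_jP_{ij}=x_i^{\mathrm T}e_1=1$. ∎

Consider pairs $(A,b)\in\mathbb R^{n\times n}\times\mathbb R^n$. We *normalize* a nonzero pair by dividing it by the largest modulus of its entries. A nonrandom set $\mathcal F$ of pairs is *$u$-small* if either $u\ge n$, or its normalized pairs can be approximated entrywise within $n^{-3}$ by at most $e^u$ of them.

**Lemma A.2** *Assume Condition 1. Fix $l\le n$ specifications $m_1,\cdots,m_l$ with $|J|\le\bar q$, and vectors $\mu,\mu_0\in\mathbb R^n$. Then the set of all pairs*
$$(A,\ A\mu-\mu_0),\qquad A=\sum_{s=1}^l\omega_sP_{m_s}(\gamma_s),$$
*with arbitrary real $\omega_s$ and arbitrary $\gamma_s$, is $(Cl\bar q\log n)$-small. The constant $C$ depends only on $K$.*

*Proof* The argument is the sign counting of [12], applied to normalized pairs. The parameters form a vector in $\mathbb R^d$ with $d\le2l\bar q$. Choose finitely many breakpoints, including $0$ and $\pm1$, between which $K$ is a polynomial that is either positive or identically zero.

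Partition $\mathbb R^d$ by the signs of $\gamma_s^{\mathrm T}(z_{J_s,j}-z_{J_s,i})-t$, for all $s,i,j$ and all breakpoints $t$. By (T1) there are at most $(Cn^3)^d$ regions.

On one region, each kernel weight is a fixed polynomial of bounded degree, which is positive throughout the region or zero throughout it. The range of each $G_i$ is thus a fixed space of dimension at most $n$, on which $G_i$ is positive definite. By Cramer's rule in an orthonormal basis of this space, each row of $P_{m_s}(\gamma_s)$ consists of polynomials divided by one positive determinant, all of degree at most $Cn$. If the space is $\{0\}$, the row is zero and we take the determinant to be one.

Multiply the pair by the product of these $ln$ determinants. This leaves its normalization unchanged, and turns its entries into polynomials $f_1,\cdots,f_{n^2+n}$ of degree at most $Cn^3$. Subdivide the region by the signs of
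$$f_i-kn^{-3}f_j,\qquad 1\le i,j\le n^2+n,\quad k\in\mathbb Z,\quad |k|\le n^3.$$
There are at most $Cn^7$ of these polynomials, so (T1) gives at most $(Cn^{10})^d$ parts.

The signs with $k=0$ and $k=\pm n^3$ determine an entry $f_j$ of largest modulus, and its sign. The remaining signs determine every $f_i/|f_j|$ within $n^{-3}$. One normalized pair from each part on which the pair is nonzero therefore gives the required approximation. ∎

**Lemma A.3** *Assume Condition 2. Let $\mathcal F$ be $u$-small with $u\ge1$, and put $v=\psi(u)$. With probability at least $1-\alpha$, every $(A,b)\in\mathcal F$ satisfies*
$$\|A\|_F\le C\big(\|A\varepsilon+b\|+\sqrt v\,\|A\|\big),\tag{A.1}$$
$$|\varepsilon^{\mathrm T}(A\varepsilon+b)-\operatorname{tr}A|\le C\sqrt v\,\big(\|A\varepsilon+b\|+\sqrt v\,\|A\|\big),\tag{A.2}$$
*where $C$ depends only on $\alpha$ and $B$.*

*Proof* Let $n_0\ge1$ be a constant, chosen below. If $n\le n_0v$, both claims hold on the event $\|\varepsilon\|^2\le n/\alpha$, because $\|A\|_F\le\sqrt n\|A\|$ and $|\operatorname{tr}A|\le n\|A\|$. We may therefore assume that $n>n_0$ and $u\le v<n$.

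First, we truncate the errors. Put $\tau=B(n/u)^{1/r}$, so that $\tau^2u=B^2v$. If $r=\infty$, let $\eta=\varepsilon$. Otherwise let
$$\eta_i=\varepsilon_i1\{|\varepsilon_i|\le\tau\}-\mathbb E\,\varepsilon_i1\{|\varepsilon_i|\le\tau\}.$$
Write $\eta'=\varepsilon-\eta$. For finite $r$ we have $\mathbb E\varepsilon_i^21\{|\varepsilon_i|>\tau\}\le B^r\tau^{2-r}=B^2v/n$. In both cases, it follows that
$$\mathbb E\|\eta'\|^2\le B^2v,\qquad 0\le1-\operatorname{var}\eta_i\le2B^2v/n.$$
Consequently $|\mathbb E\eta^{\mathrm T}M\eta-\operatorname{tr}M|\le2B^2v\|M\|$ for every $M$. By Markov's inequality, $\|\eta\|^2\le Cn$ and $\|\eta'\|^2\le Cv$ with probability at least $1-\alpha/2$.

Second, we treat the at most $e^u$ approximating pairs. For each of them, apply (T2) with $t=Cu$ to $f\in\{b,A^{\mathrm T}b\}$ and $M\in\{A,A^{\mathrm T}A,AA^{\mathrm T}\}$. With probability at least $1-\alpha/2$, all of these satisfy
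$$|f^{\mathrm T}\eta|\le C\sqrt v\,\|f\|,\qquad |\eta^{\mathrm T}M\eta-\operatorname{tr}M|\le C(\sqrt v\,\|M\|_F+v\|M\|).$$
Set
$$\varrho=(\|A\|_F^2+\|b\|^2)^{1/2},\qquad \lambda=\sqrt v\,\|A\|,\qquad T_\eta=\eta^{\mathrm T}(A\eta+b)-\operatorname{tr}A.$$
Each of $\|A^{\mathrm T}A\|_F$, $\|AA^{\mathrm T}\|_F$ and $\|A^{\mathrm T}b\|$ is at most $\|A\|\varrho$. Hence
$$\big|\|A\eta+b\|^2-\varrho^2\big|\le C\lambda(\varrho+\lambda),\qquad \|A^{\mathrm T}\eta\|^2\le\varrho^2+C\lambda(\varrho+\lambda),\qquad |T_\eta|\le C\sqrt v(\varrho+\lambda).$$
These imply
$$\varrho\le C(\|A\eta+b\|+\lambda),\qquad \|A^{\mathrm T}\eta\|+|T_\eta|/\sqrt v\le C(\varrho+\lambda).\tag{A.3}$$

Third, we extend (A.3) to all of $\mathcal F$. Both inequalities are homogeneous, so it is enough to consider normalized pairs, for which $\varrho\ge1$. Passing to an approximating pair changes $A$ in Frobenius norm, and $b$ in norm, by at most $n^{-2}$. Since $\|\eta\|^2\le Cn$ and $1\le v<n$, every term in (A.3) changes by at most $C/n$. If $n_0$ is large enough, these changes are absorbed by $\varrho$, at the cost of larger constants.

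Finally, we return to $\varepsilon$. We have $\|A\eta+b\|\le\|A\varepsilon+b\|+C\lambda$, so the first part of (A.3) gives $\varrho\le C(\|A\varepsilon+b\|+\lambda)$ and hence (A.1). Moreover,
$$\varepsilon^{\mathrm T}(A\varepsilon+b)-\operatorname{tr}A=T_\eta+\eta'^{\mathrm T}(A\varepsilon+b)+(A^{\mathrm T}\eta)^{\mathrm T}\eta'.$$
The second part of (A.3) and $\|\eta'\|\le C\sqrt v$ now give (A.2). ∎

### Proving Theorem 3.1

*Proof* The bound on $\kappa_n$ follows from Lemma A.1.

Let $\mathcal F_1$ consist of the pairs $(A,A\mu)$ and $(A,A\mu-\mu)$, where $A=\sum_{s\le s_n}\omega_sP_{m_s}(\gamma_s)$ with $m_s\in\mathcal M_s$. There are at most $M_n^{s_n}$ choices of specifications. So $\mathcal F_1$ is $(Cs_nD_n)$-small, by Lemma A.2 if $s_n\le n$ and by definition otherwise.

Let $\mathcal F_2$ consist of the pairs $(A,A\mu)$, where $A=P_m(\gamma)-P_{m'}(\gamma')$ for any two listed specifications. By Lemma A.2, it is $C(D_n+\log s_n)$-small.

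The function $\psi$ is increasing and satisfies $\psi(Cu)\le C\psi(u)$ for $C\ge1$. Thus, with probability at least $1-\alpha$, (A.1) and (A.2) hold on $\mathcal F_1$ with $v=V_n$ and on $\mathcal F_2$ with $v=V_n'$. This event does not depend on the fitting rule, and we work on it.

Define the linear functional $T(A)=\varepsilon^{\mathrm T}Ay-\operatorname{tr}A$. Expanding (2.2) gives
$$C_n(w)=L_n(w)-2T\{\mathcal P(w)\}+\|\varepsilon\|^2+2\varepsilon^{\mathrm T}\mu.$$
Let $A=\mathcal P(\widehat w)-\mathcal P(w^*)$, so that $\|A\|\le2\kappa_n$. We use the curvature of the criterion, as in [6, 7]. On the segment from $\widehat w$ to $w^*$, the function $C_n$ is a quadratic with leading coefficient $\|Ay\|^2$, and it is smallest at $\widehat w$. Therefore $C_n(w^*)-C_n(\widehat w)\ge\|Ay\|^2$, that is,
$$L_n(\widehat w)-\xi_n\le2T(A)-\|Ay\|^2.\tag{A.4}$$

Applying (A.2) to $(A,A\mu)\in\mathcal F_1$ bounds the right side by
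$$C\sqrt{V_n}\,\|Ay\|+C\kappa_nV_n-\|Ay\|^2\le C\kappa_nV_n.$$
This proves (3.1).

Next, write $A=\sum_{s,t}\widehat w_sw_t^*(\widehat P_s-\widehat P_t)$. By (A.2) on $\mathcal F_2$,
$$T(\widehat P_s-\widehat P_t)\le C\sqrt{V_n'}\,\big(\|\widehat\mu_s-\mu\|+\|\widehat\mu_t-\mu\|\big)+C\kappa_nV_n'.$$
Averaging with the weights $\widehat w_sw_t^*$ and using (A.4) proves (3.2).

Finally, apply (A.1) to $(\mathcal P(w^*),\mathcal P(w^*)\mu-\mu)\in\mathcal F_1$. This gives $\sqrt{\nu_n}\le C(\sqrt{\xi_n}+\kappa_n\sqrt{V_n})$, and hence (3.3). ∎

### Proving Theorem 3.2 and Corollary 3.3

*Proof* Fix $\alpha$ and work on the event of Theorem 3.1. Case (i) follows from (3.1).

In case (ii), both $\ell_n(\widehat w)$ and $\ell_n(w^*)$ are at most $\{H_nL_n(\widehat w)\}^{1/2}$. Dividing (3.2) by $L_n(\widehat w)\ge\xi_n$ gives
$$0\le1-\frac{\xi_n}{L_n(\widehat w)}\le C\Big(\frac{H_nV_n'}{\xi_n}\Big)^{1/2}+C\frac{\kappa_nV_n'}{\xi_n}.$$

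In case (iii), once $\kappa_n^2V_n/\nu_n$ is small enough, (3.3) gives $\xi_n\ge c\nu_n$. Then (3.1) gives
$$L_n(\widehat w)/\xi_n-1\le C\kappa_nV_n/\nu_n.\tag{A.5}$$
Since $\alpha$ is arbitrary, Theorem 3.2 follows.

Under Condition 3, each row of $\mathcal P(w)$ sums to one by Lemma A.1, and it has at most $B_1s_nnh_n$ nonzero entries by (3.5). Its squared norm is thus at least $1/(B_1s_nnh_n)$, and so
$$\nu_n\ge1/(B_1s_nh_n).$$
Together with $\kappa_n^2\le C\bar p$, this gives $\kappa_n^2V_n/\nu_n\le C\delta_n$. Now (A.5) proves the corollary, with constants that do not depend on the design, the mean or the rule. ∎

### Proving Theorem 4.1

*Proof* Write $n=N^2$ with $N$ prime, $h=h_n$, $k=1/h$ and $D=D_n$. The assumptions give $D=o(k)$ and $k\le Nh$. Let $S$ be the largest even integer not exceeding $S_n$. Then $S\to\infty$ and $S\le\sqrt{k/D}\le N$.

We construct $S$ candidates and let the others repeat the first. Merging the weights of repeated candidates changes neither $C_n$ nor $L_n$. All statements below are for large $n$.

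**Step 1: A base design with many different smoothers.** Draw $\zeta_1,\cdots,\zeta_N$ uniformly from $[-1,1]^{\bar q}$. By (T3), we can fix a realization such that each intersection $E$ of at most two slabs contains at most $2N\Pr(E)+CD$ of the points, where $\Pr(E)$ refers to the uniform law. By (T5) and $D=o(Nh)$, each slab of width $2h$ then contains at most $5Nh$ points.

Let $\Theta$ be a maximal $1000h$-separated subset of the ball of radius $\bar q^{-1/2}$ about the origin of $\mathbb R^{\bar q-1}$. The ratio of the radius to the separation lies between $\sqrt k/1000$ and $k$. A comparison of volumes therefore gives
$$cD\le\log|\Theta|\le CD.$$
For $\theta\in\Theta$, put $\beta_\theta=(1,\theta^{\mathrm T})^{\mathrm T}/(1+\|\theta\|^2)^{1/2}$. Let $R_\theta$ be the $N\times N$ smoother (2.1) on the base design, with $x\equiv1$ and $\gamma=\beta_\theta/h$. Let $A_\theta=(R_\theta+R_\theta^{\mathrm T})/2$. We claim that, for all $\theta\ne\theta'$,
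$$\|R_\theta\|\le C,\qquad ck\le\|R_\theta\|_F^2\le Ck,\qquad \|A_\theta-A_{\theta'}\|_F^2\ge ck.\tag{A.6}$$

Since $\|\theta\|_1\le1$, we have $|\beta_\theta^{\mathrm T}\zeta_j|\le2$. The values $\beta_\theta^{\mathrm T}\zeta_j/h$ thus occupy at most $9k$ cells, and Lemma A.1 gives the upper bounds.

By the Cauchy–Schwarz inequality, at least $N^2/(9k)$ ordered pairs $(i,j)$ share a cell. For each such pair, the $(i,j)$ and $(j,i)$ entries of $R_\theta$ are at least $K(1/2)/\{5K(0)Nh\}$. This gives $\|R_\theta\|_F^2\ge ck$.

Suppose that such a pair also has $|\beta_{\theta'}^{\mathrm T}(\zeta_j-\zeta_i)|\le h$. For fixed $i$, the point $\zeta_j=(\zeta',\zeta'')\in\mathbb R\times\mathbb R^{\bar q-1}$ then lies in a set of the form
$$E=\{|\zeta'+\theta^{\mathrm T}\zeta''-t|\le2h,\ \ |\zeta'+\theta'^{\mathrm T}\zeta''-t'|\le2h\}.$$
On $E$, the variable $(\theta-\theta')^{\mathrm T}\zeta''$ lies in an interval of length $8h$. By (T5), this has probability at most $8/1000$. Given $\zeta''$, the first constraint has probability at most $2h$. Hence $\Pr(E)\le0.016h$, and the number of these pairs is at most
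$$N(0.032Nh+CD)\le N^2/(18k).$$
At least $N^2/(18k)$ pairs remain. On them, the entry of $A_{\theta'}$ is zero and that of $A_\theta$ is at least $c/(Nh)$. This completes the proof of (A.6).

**Step 2: The gain from choosing the index.** For $g\sim N(0,I_N)$, put
$$Q_\theta(g)=g^{\mathrm T}R_\theta g-\operatorname{tr}R_\theta=g^{\mathrm T}A_\theta g-\operatorname{tr}A_\theta.$$
By (A.6), $\operatorname{var}Q_\theta(g)\le Ck$. We show that, for some $c_1>0$,
$$\Pr\Big\{\max_{\theta\in\Theta}Q_\theta(g)\ge c_1\sqrt{kD}\Big\}\to1.\tag{A.7}$$

Write $g=tg'+\sqrt{1-t^2}\,g''$, where $g'$ and $g''$ are independent standard normal vectors and $0<t\le1/2$. Then
$$Q_\theta(g)=t^2Q_\theta(g')+(1-t^2)Q_\theta(g'')+2t\sqrt{1-t^2}\;g'^{\mathrm T}A_\theta g''.\tag{A.8}$$
Use (T2), (A.6), a union bound and $D=o(k)$. With probability tending to one, for all $\theta\ne\theta'$,
$$|Q_\theta(g')|\le C_1\sqrt{kD},\qquad \|A_\theta g''\|^2\le Ck,\qquad \|(A_\theta-A_{\theta'})g''\|^2\ge ck.$$

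Let $\Theta'=\{\theta:|Q_\theta(g'')|\le k^{1/2}D^{1/4}\}$. By Chebyshev's inequality, each $\theta$ lies outside $\Theta'$ with probability at most $CD^{-1/2}$. By Markov's inequality, $|\Theta'|\ge|\Theta|/2$ with probability tending to one.

On these events for $g''$, apply (T4) conditionally on $g''$. The maximum of $g'^{\mathrm T}A_\theta g''$ over $\Theta'$ has conditional mean at least $2c_2\sqrt{kD}$, for some $c_2>0$, and conditional variance at most $Ck$. It therefore exceeds $c_2\sqrt{kD}$ with probability tending to one. At the maximizer, (A.8) is at least
$$\{tc_2-t^2C_1-o(1)\}\sqrt{kD}.$$
A small fixed $t$ gives (A.7).

**Step 3: The candidates.** We use the classical orthogonal array over the integers modulo $N$. Label the observations by pairs $(u,v)$ of residues, and index the $\zeta_j$ by residues. Candidate $s\le S$ has $x\equiv1$ and its own block of $\bar q$ index covariates, whose value at $(u,v)$ is $\zeta_{u+sv}$. Each base point occurs $N$ times, so (3.5) holds with $B_1=5$.

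Let $U_s$ be the $n\times N$ matrix with entries $N^{-1/2}1\{u+sv\equiv j\}$. Because $N$ is prime,
$$U_s^{\mathrm T}U_s=I_N,\qquad U_s^{\mathrm T}U_{s'}=N^{-1}\mathbf 1\mathbf 1^{\mathrm T}\quad(s\ne s').$$
The smoother of candidate $s$ at $\gamma=\beta_\theta/h$ is $U_sR_\theta U_s^{\mathrm T}$. Since $\mu=0$, each $g_s=U_s^{\mathrm T}y$ is standard normal.

For odd $s$, let $\widehat\theta_s$ maximize $Q_\theta(g_s)$ over $\Theta$. For even $s$, let $\widehat\theta_s$ be a fixed element of $\Theta$. Put
$$Q_s=Q_{\widehat\theta_s}(g_s),\qquad b_s=N^{-1/2}\mathbf 1^{\mathrm T}R_{\widehat\theta_s}g_s,\qquad d_s=\|R_{\widehat\theta_s}g_s\|^2-b_s^2.$$
Then $\widehat\mu_s^{\mathrm T}\widehat\mu_{s'}=b_sb_{s'}$ for $s\ne s'$, and therefore
$$L_n(w)=\sum_sd_sw_s^2+\Big(\sum_sb_sw_s\Big)^2,\qquad C_n(w)=\|y\|^2+L_n(w)-2\sum_sw_sQ_s.\tag{A.9}$$
By (T2), (A.6) and a union bound over $s$ and $\theta$, with probability tending to one,
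$$b_s^2\le CD\quad\text{and}\quad ck\le d_s\le Ck\qquad\text{for all }s.$$

Call an odd $s$ *good* if $Q_s-Q_{s+1}\ge\Delta$, where $\Delta=c_1\sqrt{kD}/2$. By (A.7) and Chebyshev's inequality, each odd $s$ is good with probability tending to one, uniformly in $s$. By Markov's inequality, at least $S/4$ of them are good with probability tending to one. We work on these events.

**Step 4: The excess loss.** Let $\Lambda=(\sum_sd_s^{-1})^{-1}$. Then $\Lambda\asymp k/S$, and in particular $\Lambda\ge c\sqrt{kD}$. The weights $w_s=\Lambda/d_s$ show that
$$\xi_n\le\Lambda+CD\le Ck/S.\tag{A.10}$$
On the other hand, every $w\in\mathcal W$ satisfies
$$L_n(w)\ge\sum_sd_sw_s^2=\Lambda+\sum_s\frac{(d_sw_s-\Lambda)^2}{d_s}.\tag{A.11}$$

Take $w=\widehat w$ and a good $s$. If $\widehat w_{s+1}=0$, the term $s+1$ in the last sum is $\Lambda^2/d_{s+1}\ge cD$. If $\widehat w_{s+1}>0$, moving weight from $s+1$ to $s$ cannot decrease $C_n$. Differentiating (A.9) and using $D=o(\Delta)$, we obtain
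$$d_s\widehat w_s-d_{s+1}\widehat w_{s+1}\ge Q_s-Q_{s+1}-CD\ge\Delta/2.$$
The terms $s$ and $s+1$ in (A.11) then add up to at least $\Delta^2/(Ck)\ge cD$.

Summing over the good $s$ gives $L_n(\widehat w)\ge\Lambda+cSD$. Since $S\to\infty$, (A.10) yields
$$L_n(\widehat w)-\xi_n\ge cSD,\qquad L_n(\widehat w)/\xi_n-1\ge cS^2Dh.$$
As $S\asymp S_n$, this is (4.1). ∎

### Proving Proposition 4.2

*Proof* Let $n=2N$, $x\equiv1$ and $b=n^{1/r}/\log n$. Take identically distributed symmetric errors with variance one and
$$\Pr(\varepsilon_i>t)\sim c_0t^{-r}(\log t)^{-2}\qquad(t\to\infty).$$
Their $r$th moment is finite.

For $j\le N$, put $\phi_j=j/(4N)$, $z_j=(1+\phi_j^2,\phi_j)^{\mathrm T}$ and $\mu_j=0$. For $j>N$, put $z_j=0$ and $\mu_j=b$. Let $\bar y_1$ and $\bar y_2$ be the means of the responses in these two groups.

The first candidate uses $\gamma=(1,0)^{\mathrm T}$. It fits each group by its mean, so $\xi_n=O_p(1)$.

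Let $i$ be the position of the largest response in the first group. Since $N\Pr(\varepsilon_1>b)\asymp(\log n)^{r-2}\to\infty$, we have $y_i\ge b$ with probability tending to one. Also $y_i=o_p(\sqrt n)$. The second candidate uses $\widehat\gamma=(1,-2\phi_i)^{\mathrm T}/(1-\phi_i^2)$, for which
$$\widehat\gamma^{\mathrm T}z_j=1+\frac{(\phi_j-\phi_i)^2}{1-\phi_i^2}\in[1,16/15],\qquad j\le N.$$
The value one is taken only at $j=i$. So all kernel weights within a group equal one, and $i$ is the only point of the first group that is linked to the second.

Put $f=\widehat\mu_2-\widehat\mu_1$. Then $f_i=(\bar y_2-\bar y_1)/2=b/2+o_p(1)$, and $f$ vanishes on the rest of the first group. On the second group, $f$ equals the constant $(y_i-\bar y_2)/(N+1)$. It follows that
$$\|f\|^2=f_i^2+o_p(1),\qquad (y-\widehat\mu_1)^{\mathrm T}f=(y_i-\bar y_1)f_i,\qquad \operatorname{tr}\widehat P_2-\operatorname{tr}\widehat P_1=o(1).$$
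On the event $y_i\ge b$, the derivative of $C_n(1-t,t)$ is therefore at most $-b^2/2+o_p(b^2)$ throughout $0\le t\le1$. Hence, with probability tending to one, $\widehat w=(0,1)^{\mathrm T}$ and
$$L_n(\widehat w)\ge\{(\bar y_1+\bar y_2)/2\}^2\ge b^2/5.$$
This proves the proposition. ∎
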